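# DUALITY FOR VECTORIAL NONCONVEX OPTIMIZATION: THE EXACT CONDITION ON THE DOMAIN

Claude

*Autonomous unpublished manuscript*

**Introduction.** Let $\Phi:D\subset X\times Y\to Z$ be an operator, not necessarily convex, where $X,Y$ are real linear spaces and $Z$ is an ordered linear space with the least upper bound property. Zălinescu [20, Th. 2.3] proved that, if the convexified problem has a value and

$$0\in{}^i\operatorname{co}P_Y(D),\tag{0.1}$$

then the convex hull of $\Phi$ exists and the dual problem has an optimal solution, with no duality gap. Relative interior conditions of this kind are the standard hypothesis of the algebraic vectorial theory ([14], [21], [22]). Several ways of avoiding them are known, mostly in the scalar case. Polyhedral data need no interior point ([15], [16, Th. 31.1]). Facial reduction restores (0.1) by cutting down $D$, and so changes the dual problem ([1], [17]). Closedness conditions and their algebraic analogues are necessary and sufficient, but they involve the values of the function ([2], [4], [12]). Condition (0.1) involves only the domain, and we determine the weakest hypothesis having this feature.

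Assume that $0\in\operatorname{co}P_Y(D)$, and let $K$ be the convex cone generated by $P_Y(D)$. Then (0.1) says that $K$ equals its lineality space $Y_0$. We call $D$ *layered* if $K$ can be reached from $Y_0$ through a continuous well-ordered chain of faces, each step of which takes in the projections of only finitely many new points of $D$. Our main result, Theorem 2.1, states that the conclusion of [20, Th. 2.3] holds for every order-complete vector lattice $Z$ and every $\Phi:D\to Z$ having a value **if and only if** $D$ is layered. Condition (0.1) is the case of a chain with no steps, whereas a layered domain may have ${}^i\operatorname{co}P_Y(D)=\emptyset$. The gain concerns nonconvex domains: if $P_Y(D)$ is convex, the two conditions coincide.

Section 1 gives three descriptions of layered domains. Section 2 contains the main theorem and characterizes the domains on which duality holds for at least one nonzero order-complete lattice. It follows that, if $Y$ has at most countable dimension, being layered is the exact condition for each such lattice separately. The spaces $Z$ which are not lattices are also treated there. Section 3 gives applications to conjugate operators, Fenchel duality and programs with infinitely many binary variables. In Section 4 we show that, in arbitrary dimension, the statement "duality for all real functions on a domain implies duality for all operators from it into order-complete vector lattices" is independent of ZFC. To our knowledge these characterizations are new. They are algebraic: no continuity of the dual solutions is asserted.

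**1. Definitions and Auxiliary Results.** We write $L(Y,Z)$ for the space of linear operators from $Y$ to $Z$, and $Y'=L(Y,\mathbb R)$. Linear operators given on a subspace are extended to $Y$ when necessary. For a convex set $C\ni0$, the relation $0\in{}^iC$ means that the cone generated by $C$ is a linear subspace.

The space $Z$ always has the least upper bound property, and $Z^+\cap-Z^+=\{0\}$. It is Archimedean: if $nu\le c$ for all $n\in\mathbb N$, then $u\le0$. It is a lattice exactly when $Z=Z^+-Z^+$, and is then an *order-complete vector lattice* (o.c.v.l.). An example is the space $\mathbb R^{(I)}$ of finitely supported real functions on a set $I$, ordered pointwise; its unit vectors are denoted by $\delta_i$. All sums below have finitely many nonzero terms.

A *domain* is a set $D\subset X\times Y$ with $0\in\operatorname{co}P_Y(D)$, where $P_Y$ is the projection on $Y$. For $d\in D$ put $y_d=P_Yd$. An operator $\Phi:D\to Z$ *has a value* if

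$$v(\Phi)=\inf\{z\mid(x,0,z)\in\operatorname{co}(\operatorname{epi}\Phi)\}=\inf\Big\{\sum\lambda_d\Phi(d)\ \Big|\ \lambda_d\ge0,\ \sum\lambda_d=1,\ \sum\lambda_dy_d=0\Big\}$$

exists. The *convex hull* $\operatorname{co}\Phi(p)=\inf\{z\mid(p,z)\in\operatorname{co}(\operatorname{epi}\Phi)\}$ is said to exist if this infimum exists for all $p\in\operatorname{co}D$. The conjugate $f^c(T)=\sup_x(Tx-f(x))$ of an operator $f$ is defined where the supremum exists. Thus

$$-\Phi^c(0,T)=\inf\{\Phi(d)-Ty_d\mid d\in D\},$$

and $T\in L(Y,Z)$ is *dual feasible* if this infimum exists. We call $T$ a *multiplier* of $\Phi$ if

$$v(\Phi)+Ty_d\le\Phi(d)\qquad\forall d\in D.\tag{1.1}$$

Suppose that $\Phi$ has a value. Averaging gives $-\Phi^c(0,T)\le v(\Phi)$ for every dual feasible $T$, and (1.1) provides an affine minorant of $\Phi$. Hence $\Phi$ has a multiplier iff $\operatorname{co}\Phi$ exists and

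$$\inf\{\operatorname{co}\Phi(x,0)\mid(x,0)\in\operatorname{co}D\}=\max\{-\Phi^c(0,T)\mid T\text{ dual feasible}\}.\tag{1.2}$$

**Definition 1.1.** *$D$ is a duality domain for $Z$ if every $\Phi:D\to Z$ which has a value has a multiplier.*

**Theorem 1.1** [20, Th. 2.3]. *If (0.1) holds, then $D$ is a duality domain for $Z$.*

For $J\subset D$ let $K_J$ and $Y_J$ be the convex cone (containing $0$) and the linear subspace generated by $\{y_d\mid d\in J\}$. Put $K=K_D$, $Y_0=K\cap-K$ and

$$\operatorname{cl}J=\{d\in D\mid y_d\in Y_J-K\}.$$

Since $Y_J-K=K_J-K$, this is a closure operator, and each point of $\operatorname{cl}J$ lies in the closure of a finite subset of $J$. We call $J$ *facial* if $J=\operatorname{cl}J$. Equivalently, $J$ consists of all points of $D$ lying over some nonempty face of $K$. Intersections and directed unions of facial sets are facial. The least facial set is

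$$D_0=\operatorname{cl}\emptyset=\{d\in D\mid y_d\in Y_0\}.$$

We write $I=D\setminus D_0$, and call the cardinal of $J\setminus D_0$ the *size* of $J$. The next proposition collects standard facts on faces (compare [3]).

**Proposition 1.1.** (i) *If $\lambda_d\ge0$ and $\sum\lambda_dy_d\in Y_J-K$, then $\operatorname{supp}\lambda\subset\operatorname{cl}J$.*

(ii) *$K_{D_0}=Y_0$ and $0\in{}^i\operatorname{co}P_Y(D_0)$. Condition (0.1) holds iff $D=D_0$.*

(iii) *If $H$ is facial and $J\subset H$, then $\operatorname{cl}J=\{d\in H\mid y_d\in Y_J-K_H\}$.*

*Proof.* For (i), isolate a term with $\lambda_d>0$ and divide by $\lambda_d$. Taking $J=\emptyset$, we see that every nonnegative representation of an element of $Y_0$ is supported in $D_0$, which gives (ii). For (iii), let $d\in\operatorname{cl}J\subset H$. Then $y_d+\sum\lambda_ey_e\in Y_J$ with $\lambda_e\ge0$, and $\operatorname{supp}\lambda\subset H$ by (i). ∎

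Thus a facial set $H$ is itself a domain, with the same $Y_0$, the same $D_0$ and the same closures. More generally, if $J\subset H$ are facial, then

$$H/J=\{(d,\,y_d+Y_J)\mid d\in H\}\subset(X\times Y)\times(Y/Y_J)$$

is a domain. If its points are identified with those of $H$, its closure operator is $F\mapsto\operatorname{cl}(J\cup F)$, by (iii). Its facial sets are therefore the facial sets of $D$ between $J$ and $H$.

**Definition 1.2.** *For facial sets $J\subset H$ we write $J\lhd H$ if there is an increasing chain $(N_\alpha)_{\alpha\le\tau}$ of facial sets, indexed by ordinals, such that $N_0=J$, $N_\tau=H$, every $N_{\alpha+1}\setminus N_\alpha$ is finite, and the chain is continuous, i.e. $N_\alpha=\bigcup_{\beta<\alpha}N_\beta$ at limit ordinals.*

*The domain $D$ is layered if $D_0\lhd D$. It is locally layered if $\operatorname{cl}F$ has finite size for every finite $F\subset D$.*

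So $J\lhd H$ iff $H/J$ is layered. By concatenation, $\lhd$ is transitive, also along continuous well-ordered chains. Intersecting a chain with $N$, we get

$$J\lhd H,\quad J\subset N\subset H,\quad N\text{ facial}\quad\Longrightarrow\quad J\lhd N.\tag{1.3}$$

**Lemma 1.1.** *Let $Z$ be an o.c.v.l., $J\lhd H$ and $g:H\setminus J\to Z$. Every $T_0\in L(Y_J,Z)$ has an extension $T\in L(Y_H,Z)$ with $Ty_d\ge g(d)$ for all $d\in H\setminus J$. The same holds with $\le$ in place of $\ge$.*

*Proof.* First let $H\setminus J$ be finite and nonempty. By Proposition 1.1 (i), no convex combination of the $y_d$, $d\in H\setminus J$, belongs to $Y_J$. Separating a polytope from the origin in the finite-dimensional space $Y_H/Y_J$, we find $t\in Y'$ which vanishes on $Y_J$ and satisfies $t(y_d)\ge1$ on $H\setminus J$. Take any linear extension $T_1$ of $T_0$, and an upper bound $z\ge0$ of the finitely many elements $g(d)-T_1y_d$. Then $Ty=T_1y+t(y)z$ is as required.

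In general, repeat this step along the chain, taking the union of the operators at limit ordinals. The last assertion follows by changing signs. ∎

A *frame* of $D$ is an operator $W\in L(Y_D,\mathbb R^{(I)})$ which vanishes on $Y_0$ and satisfies $Wy_d\ge\delta_d$ for all $d\in I$.

**Proposition 1.2.** *For a domain $D$ the following are equivalent:*

(i) *$D$ is layered;*

(ii) *$D$ has a frame;*

(iii) *there are finite sets $E_d\subset I$, $d\in I$, such that*

$$\operatorname{cl}F\subset D_0\cup\bigcup_{d\in F\setminus D_0}E_d\qquad\forall F\subset D.\tag{1.4}$$

*Moreover, if $W$ is a frame, the sets $E_d=\operatorname{supp}Wy_d$ satisfy (1.4). Given sets satisfying (1.4), call $N\subset D$ stable if $D_0\subset N$ and $E_d\subset N$ for all $d\in N\setminus D_0$. Then every stable set $N$ is facial and $N\lhd D$.*

*Proof.* (i)⇒(ii). Apply Lemma 1.1 with $Z=\mathbb R^{(I)}$, $T_0=0$ and $g(d)=\delta_d$.

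(ii)⇒(iii). Let $e\in\operatorname{cl}F\setminus D_0$, and let $t_e$ be the $e$-th coordinate of $W$. Then $t_e\ge0$ on $K$ and $t_e(y_e)\ge1$. Since $y_e\in Y_F-K$, the functional $t_e$ cannot vanish on $Y_F$. Hence $e\in\operatorname{supp}Wy_d$ for some $d\in F$, and $d\notin D_0$ because $t_e$ vanishes on $Y_0$.

(iii)⇒(i). By (1.4), a stable set $N$ is facial, and $\operatorname{cl}(N\cup F)\setminus N$ is finite for finite $F$. If $N\ne D$, add one point to $N$ and close under $d\mapsto E_d$. This gives a stable set $N'$ such that $N'\setminus N=\{d_1,d_2,\dots\}$ is nonempty and at most countable. The facial sets $\operatorname{cl}(N\cup\{d_1,\dots,d_k\})$ increase by finite steps to $N'$, so $N\lhd N'$. Unions of stable sets are stable, so transfinite repetition gives $N\lhd D$. Finally, $D_0$ is stable. ∎

**Corollary 1.1.** *A layered domain is locally layered. The converse holds if $Y_D/Y_0$ has at most countable dimension. If this dimension is finite, both properties mean that $D\setminus D_0$ is finite.*

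*Proof.* The first assertion follows from (1.4). Let $y_{d_1},y_{d_2},\dots$ span $Y_D$ modulo $Y_0$. Since $Y_0\subset-K$, the sets $\operatorname{cl}\{d_1,\dots,d_k\}$ exhaust $D$, and one of them equals $D$ if the dimension is finite. They have finite size when $D$ is locally layered. ∎

*Remark 1.1.* The countable closing-off in the proof of (iii)⇒(i) is the device of Kaplansky's theorem on projective modules [11]. Condition (1.4) resembles the Freese–Nation property of lattices [7].

**2. The Duality Theorems.** We begin with the usual reduction to the least face.

**Lemma 2.1.** *The existence of $v(\Phi)$, and $v(\Phi)$ itself, depend only on $\Phi|_{D_0}$, and $v(\Phi)=v(\Phi|_{D_0})$. If $\Phi$ has a value, then $\Phi|_{D_0}$ has a multiplier.*

*Proof.* The convex combinations defining $v(\Phi)$ are supported in $D_0$ by Proposition 1.1 (i). By Proposition 1.1 (ii), Theorem 1.1 applies to $D_0$. ∎

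In particular, $v(\Phi)=0$ whenever $\Phi$ vanishes on $D_0$. This is the case for the operator

$$\Phi_0:D\to\mathbb R^{(I)},\qquad\Phi_0(d)=0\ \ (d\in D_0),\qquad\Phi_0(d)=-\delta_d\ \ (d\in I).$$

**Theorem 2.1.** *Let $D\subset X\times Y$ and $0\in\operatorname{co}P_Y(D)$. The following are equivalent:*

(i) *$D$ is layered;*

(ii) *for every o.c.v.l. $Z$ and every $\Phi:D\to Z$ having a value, $\operatorname{co}\Phi$ exists and (1.2) holds;*

(iii) *$\Phi_0$ has a dual feasible operator.*

*If these conditions hold and $\Phi$ is as in (ii), then every multiplier of $\Phi|_{D_0}$ agrees on $Y_0$ with a multiplier of $\Phi$. Moreover, a point $(x_0,0)\in D$ satisfies $\Phi(x_0,0)=v(\Phi)$ iff $(0,T)\in\partial\Phi(x_0,0)$ for some $T\in L(Y,Z)$.*

*Proof.* (i)⇒(ii). By Lemma 2.1, $\Phi|_{D_0}$ has a multiplier. Restrict any such multiplier to $Y_0$. By Lemma 1.1, the restriction has an extension $T$ with $Ty_d\le\Phi(d)-v(\Phi)$ for all $d\in I$. Then (1.1) holds on all of $D$. This also proves the assertion on multipliers.

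(ii)⇒(iii) holds because $\Phi_0$ has a value.

(iii)⇒(i). Let $T$ be dual feasible for $\Phi_0$ and put $W=-T$. There is $c\in\mathbb R^{(I)}$ such that

$$Wy_d\ge c\ \ (d\in D_0),\qquad Wy_d\ge c+\delta_d\ \ (d\in I).$$

We verify (1.4) for the finite sets $E_d=\operatorname{supp}c\cup\operatorname{supp}Wy_d$. Let $e\in\operatorname{cl}F\setminus D_0$. Then $F\setminus D_0\ne\emptyset$, which settles the case $e\in\operatorname{supp}c$. If $e\notin\operatorname{supp}c$, the $e$-th coordinate $t_e$ of $W$ is nonnegative on $K$, hence zero on $Y_0$, and $t_e(y_e)\ge1$. As $y_e\in Y_F-K$, we have $t_e(y_d)\ne0$ for some $d\in F\setminus D_0$, so $e\in E_d$. By Proposition 1.2, $D$ is layered.

Finally, $(0,T)\in\partial\Phi(x_0,0)$ means that $\Phi(x_0,0)+Ty_d\le\Phi(d)$ on $D$. If $\Phi(x_0,0)=v(\Phi)$, every multiplier has this property. Conversely, averaging this inequality gives $\Phi(x_0,0)\le v(\Phi)$, and the opposite inequality always holds. ∎

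The next theorem replaces "every $Z$" by "some $Z$".

**Theorem 2.2.** *For a domain $D$ the following are equivalent:*

(i) *$D$ is locally layered;*

(ii) *$D$ is a duality domain for some o.c.v.l. $Z\ne\{0\}$;*

(iii) *for some o.c.v.l. $Z\ne\{0\}$, every $\Phi:D\to Z$ having a value has a dual feasible operator.*

*If these conditions hold, then $\operatorname{co}\Phi$ exists for every o.c.v.l. $Z$ and every $\Phi:D\to Z$ having a value.*

*Proof.* (ii)⇒(iii) is clear.

(iii)⇒(i). Suppose that $F$ is finite and that $e_1,e_2,\dots$ are distinct points of $\operatorname{cl}F\setminus D_0$. Write, with nonnegative coefficients,

$$y_{e_n}=\sum_{d\in F}\alpha_{nd}y_d-\sum_{d\in D}\beta_{nd}y_d,\qquad r_n=1+\sum_d\alpha_{nd}+\sum_d\beta_{nd}.$$

Fix $u\in Z^+\setminus\{0\}$. Put $\Phi(e_n)=-nr_nu$ and $\Phi=0$ elsewhere, so that $v(\Phi)=0$. Let $T$ be dual feasible. Choose $c\ge0$ such that $Ty_d\le\Phi(d)+c\le c$ on $D$ and $Ty_d\ge-c$ on $F$. Then

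$$-(r_n-1)c\le Ty_{e_n}\le c-nr_nu.$$

Hence $nu\le c$ for all $n$, which contradicts the Archimedean property.

(i)⇒(ii). We use the following classical fact [13, Ch. 1]. Every complete Boolean algebra is isomorphic to the algebra of band projections of a universally complete vector lattice $Z$, namely $C_\infty$ of its Stone space. In this o.c.v.l., for each partition $(\pi_\xi)$ of the identity into band projections and each family $(z_\xi)$, there is a unique $z$ with $\pi_\xi z=\pi_\xi z_\xi$ for all $\xi$.

Take the algebra of regular open subsets of the product space $D^{\mathbb N}$, with $D$ discrete. The corresponding $Z$ is nonzero. For a finite sequence $\sigma$ in $D$, let $\pi_\sigma$ be the projection given by the cylinder of sequences beginning with $\sigma$. Let $N_\sigma$ be the closure $\operatorname{cl}$ of the set of terms of $\sigma$, and put $Y_\sigma=Y_{N_\sigma}$. Each $N_\sigma$ has finite size, and $N_\emptyset=D_0$.

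Let $\Phi:D\to Z$ have a value. By Lemmas 2.1 and 1.1 and induction on the length of $\sigma$, choose multipliers $T_\sigma\in L(Y_\sigma,Z)$ of $\Phi|_{N_\sigma}$ such that $T_\tau$ extends $T_\sigma$ whenever $\tau$ extends $\sigma$.

Fix $y\in Y_D$. Every finite sequence has an extension $\sigma$ with $y\in Y_\sigma$. So the minimal sequences $\sigma$ with $y\in Y_\sigma$ have disjoint cylinders with dense union, and their projections form a partition of the identity. Define $Ty$ by requiring

$$\pi_\sigma Ty=\pi_\sigma T_\sigma y$$

for these $\sigma$. The same equality then holds for every $\sigma$ with $y\in Y_\sigma$. Each identity expressing the linearity of $T$, and each inequality (1.1), involves finitely many vectors of $Y_D$. It therefore holds after applying $\pi_\sigma$, for every $\sigma$ such that $Y_\sigma$ contains these vectors. The supremum of these $\pi_\sigma$ is the identity, so the relation holds in $Z$. Thus $T$ is a multiplier of $\Phi$.

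For the last assertion, let $p\in\operatorname{co}F$ with $F\subset D$ finite, and put $H=\operatorname{cl}F$. Every representation of $p$ as a convex combination of points of $D$ is supported in $H$, by Proposition 1.1 (i). Since $H$ has finite size, $\Phi|_H$ has a multiplier $T$ by Theorem 2.1. Then $v(\Phi)+TP_Yp$ is a lower bound of the set defining $\operatorname{co}\Phi(p)$. ∎

Theorems 2.1 and 2.2, together with Corollary 1.1, give the following.

**Corollary 2.1.** *Let $Z\ne\{0\}$ be a fixed o.c.v.l., and let $Y_D/Y_0$ have at most countable dimension. Then $D$ is a duality domain for $Z$ iff it is layered, iff it is locally layered. If the dimension is finite, this happens iff $D\setminus D_0$ is finite.*

It remains to treat the spaces admitted in [20] which are not lattices.

**Proposition 2.1.** *Let $Z\ne Z^+-Z^+$. Then $D$ is a duality domain for $Z$ iff the family $(y_d)_{d\in I}$ is linearly independent modulo $Y_0$.*

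*Proof.* If the family is independent, take on $Y_0$ a multiplier of $\Phi|_{D_0}$ and put $Ty_d=\Phi(d)-v(\Phi)$ for $d\in I$.

Conversely, choose a linear functional $\psi$ on $Z$ vanishing on $Z^+$, and $u\in Z$ with $\psi(u)=1$. Given $e\in I$, let $\Phi(e)=u$ and $\Phi=0$ elsewhere. A multiplier $T$ satisfies $\psi(Ty_d)=\psi(\Phi(d))$ for all $d$. So $\psi\circ T$ equals $1$ at $y_e$ and vanishes at every $y_d$ with $d\ne e$, in particular on $Y_0$. ∎

*Remark 2.1.* Theorem 1.1 is the case $I=\emptyset$ of Theorem 2.1 and Proposition 2.1. By Theorem 2.1 (iii), no weaker condition on $D$ gives even dual feasibility for all order-complete lattices. In particular, nothing is gained by replacing max with sup in (1.2).

*Remark 2.2.* Let $P_Y(D)$ be convex and $d\in I$. The points of $D$ over $\lambda y_d$, $0<\lambda\le1$, all belong to $\operatorname{cl}\{d\}\setminus D_0$, so $D$ is not locally layered. Hence, for convex $P_Y(D)$ and any o.c.v.l. $Z\ne\{0\}$, condition (0.1) is necessary as well as sufficient for $D$ to be a duality domain.

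*Remark 2.3.* The Boolean algebra in Theorem 2.2 is the collapsing algebra of set theory [9]. The proof follows the idea of Boolean-valued analysis: it makes $D$ countable and then argues as in the countable case.

**3. Applications.** In this section $Z$ is an o.c.v.l. We first allow infinitely many points of $D$ over the same $y\notin Y_0$.

**Corollary 3.1.** *Suppose that the domain $\{0\}\times P_Y(D)$ is layered and that $\Phi:D\to Z$ has a value. Then $\Phi$ has a multiplier iff $\Phi(\cdot,y)$ is bounded below for each $y\in P_Y(D)\setminus Y_0$.*

*Proof.* Necessity follows from (1.1). Conversely, the two domains have the same $Y_0$. Take on $Y_0$ a multiplier of $\Phi|_{D_0}$. By Lemma 1.1, applied to $\{0\}\times P_Y(D)$, extend it so that $Ty\le\inf_x\Phi(x,y)-v(\Phi)$ on $P_Y(D)\setminus Y_0$. ∎

As in [20], duality yields formulae for conjugates and $\varepsilon$-subdifferentials. Recall that $U\in\partial_\varepsilon f(x)$ iff $f(x)+f^c(U)\le Ux+\varepsilon$.

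**Corollary 3.2.** *Let $D$ be layered, let $\operatorname{co}\Phi$ exist, and put $\varphi(x)=\operatorname{co}\Phi(x,0)$. For $U$ in the domain of $\varphi^c$, $x$ in the domain of $\varphi$ and $\varepsilon\in Z^+$,*

$$\varphi^c(U)=\min_T\Phi^c(U,T),\qquad\partial_\varepsilon\varphi(x)=\{U\mid\exists T:(U,T)\in\partial_\varepsilon(\operatorname{co}\Phi)(x,0)\}.$$

*Proof.* Apply Theorem 2.1 to $(x,y)\mapsto\Phi(x,y)-Ux$, whose value is $-\varphi^c(U)$. The second formula follows from the first and from $\Phi^c=(\operatorname{co}\Phi)^c$. ∎

**Theorem 3.1.** *Let $F_1,F_2\subset X$ and $\operatorname{co}F_1\cap\operatorname{co}F_2\ne\emptyset$. Regard*

$$G=(F_1\times\{1\})\cup\big((-F_2)\times\{-1\}\big)$$

*as a domain in $\{0\}\times Y$, where $Y=X\times\mathbb R$. The following are equivalent:*

(i) *$G$ is layered;*

(ii) *for every o.c.v.l. $Z$ and all $f_k:F_k\to Z$ such that $w=\inf\{z_1+z_2\mid x\in X,\ (x,z_k)\in\operatorname{co}(\operatorname{epi}f_k),\ k=1,2\}$ exists, both convex hulls exist and*

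$$\inf_x\{\operatorname{co}f_1(x)+\operatorname{co}f_2(x)\}=\max_T\{-f_1^c(T)-f_2^c(-T)\}.$$

*Proof.* The formulae $\Phi(x,1)=f_1(x)$ and $\Phi(-x,-1)=f_2(x)$ identify the pairs $(f_1,f_2)$ with the operators on $G$. A convex combination of points of $G$ which equals zero gives weight $1/2$ to each of the two parts. So $v(\Phi)$ exists iff $w$ exists, and $v(\Phi)=w/2$.

An element $(x,r)\mapsto Tx+ra$ of $L(Y,Z)$ is a multiplier iff $f_1^c(T)$ and $f_2^c(-T)$ exist and

$$f_1^c(T)\le-w/2-a,\qquad f_2^c(-T)\le-w/2+a.$$

For a given $T$, such an $a$ exists iff $-f_1^c(T)-f_2^c(-T)\ge w$. The opposite inequality always holds, by averaging. The existence of the conjugates gives affine minorants, hence the convex hulls, and the infimum in (ii) is then $w$. Now apply Theorem 2.1. ∎

**Corollary 3.3.** *Let $X=Y=\mathbb R^{(\mathbb N)}$, and let $F\subset X$ consist of vectors with entries $0$ and $1$. Let $S$ be a nonnegative matrix with no zero column and with finitely many nonzero entries in each row and each column. If $b\in S(\operatorname{co}F)$, then for every $f:F\to Z$ the convex hull exists and*

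$$\inf\{\operatorname{co}f(x)\mid Sx=b\}=\max_T\{Tb-f^c(T\circ S)\}.$$

*Proof.* Put $D=\{(x,Sx-b)\mid x\in F\}$ and $\Phi(x,Sx-b)=f(x)$. Choose $k_0$ with $b_m=0$ for $m>k_0$. The coordinates of index $m>k_0$ are nonnegative on $K$, so the sets

$$N_k=\{d\in D\mid(y_d)_m=0\ \ \forall m>k\},\qquad k\ge k_0,$$

are facial. They exhaust $D$. If $(x,Sx-b)\in N_k$, every column used by $x$ has a nonzero entry in the first $k$ rows, so $N_k$ is finite. Hence $D$ is layered. Also $D_0\subset N_{k_0}$ is finite, so $\Phi$ has a value, and Theorem 2.1 applies. ∎

*Remark 3.1.* If $F$ is infinite in Corollary 3.3, every point of $\operatorname{co}P_Y(D)$ lies in one of the proper faces $\operatorname{co}P_Y(N_k)$. Thus ${}^i\operatorname{co}P_Y(D)=\emptyset$, and Theorem 1.1 applies to no right-hand side $b$.

*Remark 3.2.* In Theorem 3.1, for any $\bar x\in\operatorname{co}F_1\cap\operatorname{co}F_2$, the convex cone generated by $G$ is

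$$\mathbb R(\bar x,1)+\operatorname{cone}(\operatorname{co}F_1-\operatorname{co}F_2)\times\{0\}.$$

So $G$ has size zero iff $0\in{}^i(\operatorname{co}F_1-\operatorname{co}F_2)$, which is the hypothesis of [20, Cor. 2.2] for two operators. If $F_2$ is finite and $\bar x$ can be taken in ${}^i\operatorname{co}F_1$, then $F_1\times\{1\}\subset Y_0$ and $G$ has finite size. This is the partially polyhedral condition of [16, Th. 31.1] for a polytope. Both conditions are therefore instances of (i).

**4. The Scalar Case.** We now ask whether Corollary 2.1 remains true for $Z=\mathbb R$ in arbitrary dimension, that is, whether every duality domain for $\mathbb R$ is layered.

**Lemma 4.1.** *$D$ is a duality domain for $\mathbb R$ iff for every $g:I\to\mathbb R$ there is $t\in Y'$, vanishing on $Y_0$, with $t(y_d)\ge g(d)$ for all $d\in I$. Consequently, every facial subset of a duality domain for $\mathbb R$ is again one.*

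*Proof.* For necessity, take $\Phi=0$ on $D_0$ and $\Phi=-g$ on $I$, and let $-t$ be a multiplier. Then $t(y_d)\ge g(d)$ on $I$. Also $t\ge0$ on $K_{D_0}=Y_0$, so $t$ vanishes there.

For sufficiency, let $T_0\in Y'$ be a multiplier of $\Phi|_{D_0}$, and take $t$ for $g(d)=v(\Phi)+T_0y_d-\Phi(d)$. Then $T_0-t$ is a multiplier of $\Phi$. ∎

We consider two set-theoretic statements.

(B) For every family of $\aleph_1$ real sequences there is a real sequence which eventually dominates each of them.

(◇) For every regular uncountable cardinal $\kappa$ and every stationary set $B\subset\kappa$ there are sets $A_\alpha\subset\alpha$, $\alpha\in B$, such that for each $A\subset\kappa$ the set $\{\alpha\in B\mid A\cap\alpha=A_\alpha\}$ is stationary.

Statement (B) follows from Martin's axiom together with $2^{\aleph_0}>\aleph_1$ (see [9]). Statement (◇) holds in the constructible universe ([10]; see also [5]). So each is consistent with ZFC, if ZFC is consistent.

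**Theorem 4.1.** (i) *Under* (B), *there is a duality domain for $\mathbb R$ which is not layered.*

(ii) *Under* (◇), *every duality domain for $\mathbb R$ is layered.*

*Proof.* (i) For a graph with vertex set $V$, take $X=\{0\}$ and $Y=\mathbb R^{(V)}$. Let $D$ consist of $0$, the vectors $\delta_u$ for $u\in V$, and the vectors $\delta_u+\delta_w$ for the edges $\{u,w\}$. Then $K$ is the positive cone of $Y$ and $Y_0=\{0\}$. The facial sets are the sets $D\cap\mathbb R^{(U)}$ with $U\subset V$. Hence $D$ is layered iff $V$ has a well-ordering in which each vertex has finitely many earlier neighbours. (This means that the graph has countable colouring number in the sense of [6].)

Take the complete bipartite graph whose sides are $\mathbb N$ and a set $M$ of cardinal $\aleph_1$. In a well-ordering as above, only countably many vertices of $M$ precede some vertex of $\mathbb N$. Any other vertex of $M$ has infinitely many earlier neighbours. So $D$ is not layered.

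Let $g:I\to\mathbb R$. By (B), choose a sequence $h(n)\ge g(\delta_n)$ which eventually dominates $n\mapsto g(\delta_u+\delta_n)$ for every $u\in M$. Define $t\in Y'$ by

$$t(\delta_n)=h(n),\qquad t(\delta_u)=\max\Big\{g(\delta_u),\ \sup_n\big(g(\delta_u+\delta_n)-h(n)\big)\Big\}<\infty.$$

Then $t\ge g$ on $I$, and Lemma 4.1 applies.

(ii) We argue by induction on the size $\kappa$ of $D$, for domains in all spaces simultaneously. For $\kappa\le\aleph_0$ use Corollary 2.1. Let $\kappa$ be uncountable. By Theorem 2.2, $D$ is locally layered. So closure preserves finiteness of size and does not increase an infinite size. By Lemma 4.1 and the induction hypothesis,

$$\text{every facial subset of }D\text{ of size}<\kappa\text{ is layered.}\tag{4.1}$$

*Case 1: $\kappa$ is regular.* The closures of the initial segments of an enumeration of $I$ in type $\kappa$ form a continuous chain of facial sets of size $<\kappa$, with union $D$. Extract a continuous cofinal subchain $(N_\alpha)_{\alpha<\kappa}$, choosing $N_{\alpha+1}$ so that $N_\alpha\lhd N_{\alpha+1}$ fails whenever this is possible. Let $B$ be the set of $\alpha$ for which it fails. For $\alpha\notin B$ we then have $N_\alpha\lhd N_\beta$ for all $\beta>\alpha$. If $B$ misses a closed unbounded subset of $\kappa$, then (4.1) and concatenation along that subset give $D_0\lhd D$.

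Suppose instead that $B$ is stationary. For $\alpha\in B$, the domain $N_{\alpha+1}/N_\alpha$ has size $<\kappa$ and is not layered. By the induction hypothesis and Lemma 4.1, there is $g_\alpha:N_{\alpha+1}\setminus N_\alpha\to\mathbb R$ such that

$$\text{no }t\in Y'\text{ vanishing on }Y_{N_\alpha}\text{ satisfies }t(y_d)\ge g_\alpha(d)\text{ for all }d\in N_{\alpha+1}\setminus N_\alpha.\tag{4.2}$$

Fix a bijection of $I\times\mathbb Q$ onto $\kappa$. It maps $(N_\alpha\setminus D_0)\times\mathbb Q$ onto $\alpha$ for a closed unbounded set of $\alpha$. For $t\in Y'$ vanishing on $Y_0$, let $A(t)\subset\kappa$ be the image of $\{(d,q)\mid q<t(y_d)\}$. Take $(A_\alpha)$ from (◇). For $\alpha\in B$ choose $t_\alpha\in Y'$, vanishing on $Y_0$, with $A(t_\alpha)\cap\alpha=A_\alpha$ if there is one, and put $t_\alpha=0$ otherwise. Then every $t\in Y'$ vanishing on $Y_0$ agrees with $t_\alpha$ on $Y_{N_\alpha}$ for some $\alpha\in B$.

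Define

$$g(d)=t_\alpha(y_d)+g_\alpha(d)\qquad(d\in N_{\alpha+1}\setminus N_\alpha,\ \alpha\in B),$$

and $g=0$ on the rest of $I$. Take $t$ for this $g$ as in Lemma 4.1, and $\alpha\in B$ such that $t=t_\alpha$ on $Y_{N_\alpha}$. Then $t-t_\alpha$ contradicts (4.2).

*Case 2: $\kappa$ is singular.* Let $\mu<\kappa$ be an infinite cardinal. Call a facial set $N$ of size $\le\mu$ *$\mu$-pure* if $N\lhd H$ for every facial $H\supset N$ of size $\le\mu$.

We claim that every set of size $\le\mu$ is contained in a $\mu$-pure set. Otherwise, starting from the closure of a counterexample, we construct a continuous chain $(N_\alpha)_{\alpha<\mu^+}$ of facial sets of size $\le\mu$ in which $N_\alpha\lhd N_{\alpha+1}$ fails for every $\alpha$. Its union $H$ has size at most $\mu^+<\kappa$. By (4.1), $H$ has sets $E_d$ as in Proposition 1.2. By the regularity of $\mu^+$, choose $\alpha_0<\alpha_1<\dots$ such that $E_d\subset N_{\alpha_{n+1}}$ for all $d\in N_{\alpha_n}\setminus D_0$. For $\alpha=\sup\alpha_n<\mu^+$ the set $N_\alpha$ is stable, so $N_\alpha\lhd H$. By (1.3), $N_\alpha\lhd N_{\alpha+1}$, a contradiction. The claim is proved.

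Let $\theta=\operatorname{cf}\kappa$. Take a continuous strictly increasing sequence of cardinals $(\mu_i)_{i<\theta}$ with $\mu_0\ge\theta$ and supremum $\kappa$, and write $I=\bigcup_{i<\theta}I_i$ with $|I_i|=\mu_i$. By recursion on $n$, simultaneously for all $i<\theta$, we construct $\mu_i$-pure sets $N_i^n$ and frames $W_i^n$ of $N_i^n$.

Start with a $\mu_i$-pure set $N_i^0\supset I_i$; it has a frame by (4.1). Given stage $n$, enumerate

$$N_j^n\setminus D_0=\{a^n_{j\xi}\mid\xi<\mu_j\}\qquad(j<\theta).$$

Choose a $\mu_i$-pure set $N_i^{n+1}$ containing

a) the points $a^n_{j\xi}$ for all $j<\theta$ and $\xi<\min(\mu_i,\mu_j)$;

b) the sets $\operatorname{supp}W^n_{i+1}y_d$ for all $d\in N_i^n\cap N_{i+1}^n$.

This is possible by the claim, since at most $\mu_i$ points are prescribed. By a) with $j=i$, we have $N_i^n\subset N_i^{n+1}$, and so $N_i^n\lhd N_i^{n+1}$ by purity. Lemma 1.1, with $g(d)=\delta_d$, extends $W_i^n$ to a frame $W_i^{n+1}$ of $N_i^{n+1}$.

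The set $H_i=\bigcup_nN_i^n$ is facial, and $W_i=\bigcup_nW_i^n$ is a frame of it. By a), $H_j\subset H_i$ for $j<i$. If $j$ is a limit ordinal and $\xi<\mu_j$, then $\xi<\mu_i$ for some $i<j$, so $a^n_{j\xi}\in H_i$. Thus the chain $(H_i)_{i<\theta}$ is continuous, and its union is $D$.

By b), $H_i$ is stable in $H_{i+1}$ for the sets $E_d=\operatorname{supp}W_{i+1}y_d$. Proposition 1.2 gives $H_i\lhd H_{i+1}$ for all $i$, and also $D_0\lhd H_0$. Therefore $D_0\lhd D$. ∎

Combining Theorems 2.1 and 4.1, we obtain the following.

**Corollary 4.1.** *If ZFC is consistent, the statement "every duality domain for $\mathbb R$ is a duality domain for every order-complete vector lattice" can be neither proved nor refuted in ZFC.*

*Remark 4.1.* The scheme of Theorem 4.1 is that of Shelah's solution of the Whitehead problem [18]. Layered domains take the place of free groups, and duality domains for $\mathbb R$ take the place of Whitehead groups. Case 2 adapts the proof of Shelah's singular compactness theorem [19] in the form given by Hodges [8] (see also [5]). The results of Sections 1–3 use no axioms beyond ZFC.

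## REFERENCES

1. Borwein, J.M., Wolkowicz, H. — *Facial reduction for a cone-convex programming problem*, J. Austral. Math. Soc. Ser. A 30 (1981), 369–380.
2. Boţ, R.I. — *Conjugate Duality in Convex Optimization*, Springer, 2010.
3. Díaz Millán, R., Roshchina, V. — *The intrinsic core and minimal faces of convex sets in general vector spaces*, arXiv:2107.07730.
4. Duffin, R.J., Jeroslow, R.G., Karlovitz, L.A. — *Duality in semi-infinite linear programming*, in: Semi-Infinite Programming and Applications, Springer, 1983.
5. Eklof, P.C., Mekler, A.H. — *Almost Free Modules: Set-theoretic Methods*, revised ed., North-Holland, 2002.
6. Erdős, P., Hajnal, A. — *On chromatic number of graphs and set-systems*, Acta Math. Acad. Sci. Hungar. 17 (1966), 61–99.
7. Freese, R., Nation, J.B. — *Projective lattices*, Pacific J. Math. 75 (1978), 93–106.
8. Hodges, W. — *In singular cardinality, locally free algebras are free*, Algebra Universalis 12 (1981), 205–220.
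9. Jech, T. — *Set Theory*, 3rd ed., Springer, 2003.
10. Jensen, R.B. — *The fine structure of the constructible hierarchy*, Ann. Math. Logic 4 (1972), 229–308.
11. Kaplansky, I. — *Projective modules*, Ann. of Math. 68 (1958), 372–377.
12. Khanh, P.D., Khoa, V.V.H., Mo, T.H. — *Algebraic Farkas lemma and strong duality for perturbed conic linear programming*, arXiv:2601.10390.
13. Kusraev, A.G. — *Dominated Operators*, Kluwer, 2000.
14. Kusraev, A.G., Kutateladze, S.S. — *Subdifferentials: Theory and Applications*, Kluwer, 1995.
15. Lourenço, B.F., Muramatsu, M., Tsuchiya, T. — *Facial reduction and partial polyhedrality*, arXiv:1512.02549.
16. Rockafellar, R.T. — *Convex Analysis*, Princeton Univ. Press, 1970.
17. Scott, M.S. — *Bilateral facial reduction: qualification-free subdifferential calculus and exact duality*, arXiv:2510.12244.
18. Shelah, S. — *Infinite abelian groups, Whitehead problem and some constructions*, Israel J. Math. 18 (1974), 243–256.
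19. Shelah, S. — *A compactness theorem for singular cardinals, free algebras, Whitehead problem and transversals*, Israel J. Math. 21 (1975), 319–349.
20. Zălinescu, C. — *Duality for vectorial nonconvex optimization by convexification and applications*, An. Şt. Univ. "Al. I. Cuza" Iaşi, s. I a Mat. 29 (1983), f. 3.
21. Zălinescu, C. — *Hahn–Banach extension theorems for multifunctions revisited*, Math. Methods Oper. Res. 68 (2008), 493–508.
22. Zowe, J. — *Sandwich theorems for convex operators with values in an ordered vector space*, J. Math. Anal. Appl. 66 (1978), 282–296.
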